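\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{The Limits of Asynchronous Gossip for Averaging and Spectral Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $d$ identical agents who poll each other according to an unknown stochastic matrix in order to compute a stationary average or a Perron-Frobenius eigenpair, and we ask how unequal their update rates may be. The protocol may be nonlinear, may use any finite number of registers, and may broadcast the state of a reference agent. We show that if it is stable and correct at equal rates, with a nondegenerate equilibrium, then a relative rate mismatch of $\pi^2/(2d-50)$ destabilizes it on a directed ring. Relative value iteration, with one register, withstands a mismatch of $\pi^2/(2d+50)$ on every network. The threshold is thus asymptotically $\pi^2/(2d)$, whatever the memory. Broadcasting any other weighted average leaves its order unchanged, and without a broadcast no such protocol exists even at equal rates. Degenerate protocols can withstand a fixed mismatch, but need polynomially many registers to do so. We then show that one integer counter per agent removes the obstruction. It yields a totally asynchronous value iteration, for every monotone additively homogeneous map with an eigenvector, whose eigenvalue error obeys the synchronous worst-case bound up to an absolute constant.
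\end{abstract}

\begin{IEEEkeywords}
gossip algorithm; asynchronous stochastic approximation; Poisson equation; Perron-Frobenius eigenvector; impossibility theorem
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Borkar, Makhijani and Sundaresan \cite{BMS} observed that gossip averaging settles on the wrong value when agents update at different rates. Their remedy, drawn from average cost reinforcement learning \cite{ABB}, is to have the agents solve a Poisson equation with the help of one broadcast number. The equilibrium is then correct for all rates. They gave a multiplicative analogue for the Perron-Frobenius eigenvector. Two questions remain: whether the correct equilibrium can be made \emph{stable} for all rates, and whether the broadcast can be dispensed with. In this article we answer both for a general class of protocols, of which these two schemes are the simplest members.

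For the one-register scheme, stability is known to be delicate. Its Jacobian is, up to sign, a rank one perturbation of a singular M-matrix. Bierkens and Ran \cite{BR} showed that such a matrix is stable if the perturbation is small, but not in general. Antrobius and Zhang \cite{AZ} recently gave an unstable example for differential temporal difference learning, with widely differing rates; see also \cite{Chen}. These results concern particular algorithms. They leave room for a better design, say one with momentum, filters, or integral action as in \cite{FYL}. Limitations for whole classes of consensus algorithms appear in \cite{OT} and \cite{TBS}, but they concern convergence time and network growth, not unequal rates.

We show that no better design exists among smooth protocols with identical agents and a nondegenerate equilibrium. When a reference agent is broadcast, the largest rate mismatch that any of them tolerates is asymptotically $\pi^2/(2d)$, and the scheme of \cite{BMS} attains it. For a thousand agents the threshold lies between $0.48\%$ and $0.51\%$. The reason is that a correct protocol must contain a slow mode that behaves like the solution of the Poisson equation. On a ring this mode is a weakly damped travelling wave, and a slight spatial variation in the rates lets the broadcast drive it at resonance.

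Section \ref{sec:model} sets up the model. Section \ref{sec:poisson} finds the slow mode and shows that a broadcast is necessary. Section \ref{sec:ring} proves the sharp impossibility theorem. Section \ref{sec:general} extends it to arbitrary broadcast weights and degenerate equilibria, and Section \ref{sec:matching} gives the corresponding positive results. Section \ref{sec:counter} leaves the model by giving each agent a counter, after which arbitrary asynchrony is harmless. Section \ref{sec:applications} describes applications and the scope of the results. Standard facts that we use are stated in the Appendix.

\section{Gossip at unequal rates}
\label{sec:model}

Let there be $d\ge5$ agents. Agent $i$ holds a datum $u_i\in\R$ and a state $z_i\in\R^m$. The polling matrix $P=[[p(i,j)]]$ is stochastic, and $L:=I-P$. When $P$ is irreducible, $\eta$ denotes its stationary distribution. Fix a probability vector $\alpha$ and let a bar denote the $\alpha$-average, so that $\bar z=\sum_i\alpha_iz_i$. The vector $\bar z$ is broadcast to everyone. If $\alpha$ is a coordinate vector, we say that a \emph{reference agent} is broadcast.

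When active, agent $i$ draws $\xi$ from $p(i,\cdot)$ and performs
\[
 z_i\leftarrow z_i+aF(z_i,z_\xi,\bar z,u_i),
\]
where the stepsize $a$ is common to all agents. Its output is $O(z_i,\bar z,u_i)\in\R$. We call $(F,O)$ a \emph{protocol}. It may depend on $d$ and $\alpha$, and $m$ is arbitrary. It is the same for all agents and sees $P$ only through the polls. If agent $i$ is active at rate $\lambda_i>0$, the limiting o.d.e.\ is
\begin{equation}
 \dot z_i=\lambda_i\sum_jp(i,j)F(z_i,z_j,\bar z,u_i). \label{ode}
\end{equation}
Write $\Lambda=\mathrm{diag}(\lambda_i)$, $\theta_i=1/\lambda_i$ and $\Theta=\Lambda^{-1}$.

We assume that for zero data there is a common rest state $z^*$, i.e., $F(z^*,z^*,z^*,0)=0$, near which $F$ and $O$ are continuously differentiable. With states and outputs measured from their rest values, the linearization has the form
\begin{align}
 \dot z_i&=\lambda_i\big(Nz_i-B(Lz)_i+C\bar z+bu_i\big),\label{lin}\\
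 o_i&=a_1^Tz_i+a_2^T\bar z+a_3u_i.\nonumber
\end{align}
Here $N,B,C$ are $m\times m$ matrices and $(Lz)_i=\sum_jL_{ij}z_j$. Put
\[
 M:=N+C,\qquad k:=1+\dim\ker M .
\]
At equal rates, $M$ governs the motions in which all agents agree. The protocol is \emph{nondegenerate} if $k=1$. This holds if the rest state is exponentially stable, at equal rates, on even one network.

We consider three tasks. The first is to output $\eta^Tu$. The other two are to output the logarithm of the Perron-Frobenius eigenvalue, or of the agent's entry in a Perron-Frobenius eigenvector, of $Q=\mathrm{diag}(e^{u_i})P$. Differentiating the eigenvector equation at $u=0$ shows that the first two tasks require, to first order,
\begin{equation}
 o=(\eta^Tu)\one, \label{task1}
\end{equation}
while the third requires the Poisson equation
\begin{equation}
 Lo=u-(\eta^Tu)\one. \label{task2}
\end{equation}
Fix one of these requirements. A protocol is \emph{admissible} if (\ref{lin}) has the following properties when $\Lambda=I$.
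\begin{description}
\item[\textbf{(A1)}] For $u=0$ and every stochastic $P$, all solutions are bounded.
\item[\textbf{(A2)}] For every irreducible $P$ and every $u$ there is an equilibrium, and every equilibrium has the required output.
\end{description}
Condition (A1) includes reducible $P$, so perturbations must not grow while the network is partitioned. Condition (A2) says that the answer does not depend on the initial contents of the registers. By the implicit function theorem, it holds if, for each irreducible $P$, the rest state is exponentially stable and the nearby equilibria of (\ref{ode}) for small $u$ give the right answer.

For $0<\eps<1$, the protocol \emph{tolerates mismatch $\eps$} if (\ref{lin}) has no eigenvalue with positive real part, for every irreducible $P$ and all rates $\lambda_i\in[1-\eps,1+\eps]$. This is a weak demand. If it fails, then on some network almost no trajectory of (\ref{ode}) with $u=0$ converges to the rest state; see (F3) in the Appendix.

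The two schemes of \cite{BMS} have the o.d.e.s
\begin{align}
 \dot z&=\Lambda\big(u-Lz-\bar z\one\big),\label{rvi}\\
 \dot x&=\Lambda\big(Qx/\bar x-x\big).\label{pf}
\end{align}
The first is relative value iteration, with output $\bar z$. It is also the linearization of the second at $x=\one$, $u=0$. Both are nondegenerate, and Theorem \ref{thm:positive} shows that they are admissible.

\section{The Poisson mode is unavoidable}
\label{sec:poisson}

We first show that every admissible protocol has a direction in which, to first order, the agents gossip without any restoring force. This is in the spirit of the internal model principle \cite{FW}. Vector spaces are complexified where needed.

\begin{lem}
\label{lem:mode}
For an admissible protocol, neither $M$ nor $N$ has a nontrivial Jordan block at $0$. Let $\Pi_M$ and $\Pi$ be the projections onto their kernels along their ranges, and let $K:=\Pi B|_{\ker N}$. There are a $K$-invariant subspace $U\subset\ker N$ with $\dim U\le k$ and a nonzero $r\in U$ such that
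\begin{itemize}
\item[(i)] every eigenvalue $c$ of $K|_U$ is nonzero, with $|\arg c|\le\pi/d$;
\item[(ii)] $\Pi_MBr=0$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Take $\Lambda=I$. Solutions in which all agents agree show that $e^{tM}$ is bounded for $t\ge0$. If $Lf=\mu f$ with $f$ nonconstant, there are solutions $z_i=f_iz(t)+y(t)$ with $\dot z=(N-\mu B)z$. Hence $e^{t(N-\mu B)}$ is bounded. The choice $P=I$ gives $\mu=0$ and proves the first claim. Nearest neighbor walks on the $d$-cycle give
\[
 \mu=t_1(1-e^{2\pi\ii/d})+t_2(1-e^{-2\pi\ii/d})
\]
for all small $t_1,t_2\ge0$. These are all the small $\mu$ with $|\arg\mu|\le\pi/2-\pi/d$.

By (F1), the small eigenvalues of $N-\mu B$ are $-c\mu+o(\mu)$, where $c$ runs over the eigenvalues of $K$. They have nonpositive real parts throughout this sector. So each nonzero $c$ has $|\arg c|\le\pi/d$.

Let $k_0$ be the algebraic multiplicity of $0$ for $K$. We claim that the corresponding $k_0$ eigenvalues of $N-\mu B$ vanish identically. Otherwise one of them has leading term $\gamma\mu^p$, with $\gamma\ne0$ and $p>1$ rational. Let $q$ be the denominator of $p$. Continuation around $\mu=0$ multiplies the leading term by every $q$th root of unity. As $\mu$ sweeps the sector, whose angle is at least $3\pi/5$, the directions of these terms sweep $q$ equally spaced arcs of length at least $3\pi p/5$. All the arcs must lie in the closed left half circle. This is impossible for $q\ge2$. It is also impossible for $q=1$, since then $p\ge2$. The claim follows, and boundedness gives $\dim\ker(N-\mu B)\ge k_0$ for small $\mu>0$.

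Now fix a positive probability vector $\eta\ne\alpha$ and a vector $f$ with $\bar f=0$, $\eta^Tf=1$. Let $P=(1-\mu)I+\mu\one\eta^T$, so that $Lf=\mu(f-\one)$. For $u=sf$ and $z_i=f_iz+y$, equation (\ref{lin}) reads
\begin{equation}
 \dot z=(N-\mu B)z+sb,\qquad \dot y=My+\mu Bz. \label{two}
\end{equation}
Let $Z_\mu=\{(z,s):(N-\mu B)z+sb=0\}$. If $(z,0)\in Z_\mu$, then $\Pi_M\dot y=\mu\Pi_MBz$ is constant, so $\Pi_MBz=0$ by (A1). Next take an equilibrium $(z_i)$ of (\ref{lin}) for $u=f$. Averaging its equations against $\alpha$ and against $\eta$ shows that $y=\bar z$, $z=\sum_i\eta_iz_i-\bar z$ is an equilibrium of (\ref{two}) with $s=1$. It too satisfies $\Pi_MBz=0$. Thus $\dim Z_\mu\ge k_0+1$, and $\Pi_MBz=0$ on all of $Z_\mu$.

Every $(z,s)\in Z_\mu$ therefore extends to an equilibrium of (\ref{two}) with $\|y\|=O(\mu)\|z\|$. Requirement (\ref{task1}), averaged against $\alpha$, gives $s=(a_1+a_2)^Ty$. Requirement (\ref{task2}) gives $s=\mu(a_1^Tz+a_3s)$. In either case $|s|=O(\mu)\|z\|$. So $z$ determines $s$, and $\|Nz\|=O(\mu)\|z\|$. Choose $k_0+1$ orthonormal vectors $z$ of this kind and let $\mu\downarrow0$ along a subsequence. We obtain a subspace $Z\subset\ker N$ of dimension $k_0+1$ on which $\Pi_MB$ vanishes.

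Let $U_1$ be the sum of the generalized eigenspaces of $K$ for its nonzero eigenvalues. Its codimension in $\ker N$ is $k_0$, so it contains a nonzero $r\in Z$. If $\dim U_1\le k$, take $U=U_1$. Otherwise let $U$ be any $k$-dimensional invariant subspace of $U_1$. Since $\Pi_M$ has rank $k-1$, some nonzero $r\in U$ satisfies (ii).
\end{IEEEproof}

This already settles the question of the broadcast.

\begin{thm}
\label{thm:broadcast}
No protocol whose update ignores $\bar z$ is admissible. This remains true if (A1) is imposed only for irreducible $P$.
\end{thm}

\begin{IEEEproof}
Here $C=0$, so $M=N$. Then $Kr=\Pi_MBr=0$, contradicting Lemma \ref{lem:mode}(i). The only reducible matrix used above was $P=I$. It served to bound $e^{tN}$, which now equals $e^{tM}$.
\end{IEEEproof}

In particular, the broadcast cannot be replaced, for all networks at once, by further gossip along $P$ that runs faster by a fixed factor.

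\section{Resonance on a ring}
\label{sec:ring}

We now reduce instability to a scalar question about the network. Call $L_0$ a \emph{Laplacian} if it has zero row sums and nonpositive off-diagonal entries. Given $L_0$ and the rates, define
\[
 g(\sigma):=(\sigma\Theta+L_0)^{-1}\one,\qquad \re\sigma>0.
\]
On the slow network $P=I-\delta L_0$, the broadcast acts as a feedback of high gain. As in classical root locus theory, it draws eigenvalues towards the zeros of a transfer function.

\begin{lem}
\label{lem:zeros}
Each admissible protocol has a finite set $\mathcal E\subset(0,\infty)\setminus\{1\}$ with the following property. Let $c_j$ be the eigenvalues of $K|_U$, repeated according to multiplicity. Suppose that $\sigma_0$ and all the points $\zeta_j:=\sigma_0/c_j$ have positive real part. Suppose that $\alpha^Tg$ and $\alpha^T\Theta g$ vanish at the $\zeta_j$, with at least these multiplicities, and that $\bar\lambda\bar\theta\notin\mathcal E$. Then for $P=I-\delta L_0$ and all small $\delta>0$, (\ref{lin}) has an eigenvalue with positive real part.
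\end{lem}

\begin{IEEEproof}
Define $(Jz)_i=Nz_i+C\bar z$ and $(T_\sigma z)_i=\sigma\theta_iz_i+B(L_0z)_i$. Then $\delta\sigma$ is an eigenvalue exactly when $\delta T_\sigma-J$ is singular. The map $J$ acts as $M$ on constant vectors and as $N$ on vectors with $\bar z=0$. So its kernel and range are complementary, and the projection onto its kernel is
\[
 (\Pi_0z)_i=\Pi_M\bar z+\Pi(z_i-\bar z).
\]
Write $\delta T_\sigma-J$ in blocks according to this splitting, and divide the first block row by $\delta$. As $\delta\downarrow0$, the determinant converges locally uniformly to a nonzero multiple of
\[
 D(\sigma):=\det\big(\Pi_0T_\sigma|_{\ker J}\big).
\]
By Hurwitz's theorem, it suffices to show that $D(\sigma_0)=0$ and $D\not\equiv0$.

Let $X=\sigma_0(K|_U)^{-1}$, which has eigenvalues $\zeta_j$. Let $h_i=g_i(X)r\in U$. The definition of $g$ gives
\begin{equation}
 \theta_iXh_i+(L_0h)_i=r, \label{heq}
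\end{equation}
so $h\ne0$. The vanishing assumptions and the Cayley-Hamilton theorem give $\bar h=0$ and $\sum_i\alpha_i\theta_ih_i=0$. In particular, $h\in\ker J$. Put $y=T_{\sigma_0}h$. Averaging (\ref{heq}) shows that $\bar y=Br$. Multiplying (\ref{heq}) by $K$ shows that $\Pi y_i=Kr=\Pi\bar y$. Since $\Pi_MBr=0$, we get $\Pi_0y=0$. Hence $D(\sigma_0)=0$.

The top coefficient of $D$ is $\det(\Pi_0\Theta|_{\ker J})$. An element of $\ker J$ has the form $(v+h_i)_i$, with $v\in\ker M$, $h_i\in\ker N$ and $\bar h=0$. If $\Pi_0\Theta$ annihilates it, then
\[
 \bar\theta v+\Pi_M\sum_i\alpha_i\theta_ih_i=0,\qquad \theta_i(\Pi v+h_i)=w
\]
for some $w$ independent of $i$. The second equation gives $\Pi v=\bar\lambda w$ and $\sum_i\alpha_i\theta_ih_i=w-\bar\theta\Pi v$. The first then becomes
\[
 v=\big(1-(\bar\lambda\bar\theta)^{-1}\big)\Pi_M\Pi v.
\]
Take $\mathcal E=\{x>0:\det(I-(1-1/x)\Pi_M\Pi)=0\}$. If $\bar\lambda\bar\theta\notin\mathcal E$, then $v$, $w$ and $h$ vanish. So $D\not\equiv0$.
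\end{IEEEproof}

\begin{thm}
\label{thm:sharp}
Let $d\ge30$ and let a reference agent be broadcast. No nondegenerate admissible protocol tolerates mismatch
\[
 \eps=\frac{\pi^2}{2d-50}.
\]
It fails on a directed ring with self-loops.
\end{thm}

\begin{IEEEproof}
Label the agents modulo $d$, with the reference agent as $0$. Let $(L_0f)_l=\theta_l(f_l-f_{l+1})$. Then $(1+\sigma)g_l=\lambda_l+g_{l+1}$. With $w=1/(1+\sigma)$, this gives
\[
 g_0(\sigma)=\frac{w}{1-w^d}\sum_{l=0}^{d-1}\lambda_lw^l .
\]
The set $\{\sum_le_lw^l:e_l\in[-\eps,\eps]\}$ is compact and convex. From its support function, we can make $g_0(\sigma)=0$ with rates in $[1-\eps,1+\eps]$ whenever
\begin{equation}
 \Big|\sum_lw^l\Big|<\eps\min_\phi\sum_l\big|\re(e^{-\ii\phi}w^l)\big|. \label{support}
\end{equation}

Put $x=2\pi/d$ and first take $\sigma=\ii\tan x$, so that $w=e^{-\ii x}\cos x$. The left side of (\ref{support}) is
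\[
 \frac{1-\cos^dx}{\sin x}\le d\tan\frac{\pi}{d}<\pi\Big(1+\frac2d\Big).
\]
For $l<d$ we have $|w|^l\ge1-2\pi^2/d$. The function $|\cos|$ has mean $2/\pi$ and total variation $4$ on the circle, so the midpoint rule gives $\sum_l|\cos(lx+\phi)|\ge2d/\pi-2$. The right side of (\ref{support}) is therefore at least
\[
 \frac{2\eps}{\pi}\Big(1-\frac{2\pi^2}{d}\Big)(d-\pi)>\pi\frac{d-23}{d-25}>\pi\Big(1+\frac2d\Big).
\]
Thus (\ref{support}) holds at $\ii\tan x$. By continuity it holds at a nearby point $\zeta$ with $\pi/4<\arg\zeta<\pi/2$. Choose the rates so that $g_0(\zeta)=0$.

Since $k=1$, the space $U$ is a line on which $K$ acts by a scalar $c$. Conjugating $U$ if necessary, we have $-\pi/d\le\arg c\le0$. Then $\sigma_0=c\zeta$ has positive real part. Finally, $\alpha^Tg=g_0$, $\alpha^T\Theta g=\theta_0g_0$ and $\bar\lambda\bar\theta=1$. Lemma \ref{lem:zeros} applies.
\end{IEEEproof}

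\section{Other weights and degenerate equilibria}
\label{sec:general}

One might try to escape Theorem \ref{thm:sharp} by broadcasting a true average, or by allowing a continuum of equilibria. To defeat such a protocol we must place up to $k$ zeros at prescribed points. We do so with $O(k)$ rings, each of length $O(k/\eps)$.

\begin{thm}
\label{thm:general}
Let $\alpha$ be arbitrary. No admissible protocol with $d\ge6000k^2/\eps$ tolerates mismatch $\eps$.
\end{thm}

\begin{IEEEproof}
Fix an even integer $n$ with $151k/\eps\le n\le153k/\eps$. Let $\sigma_0=e^{\ii(\pi/2-2\pi/d)}$. The points $\zeta_j=\sigma_0/c_j$ have arguments in $[\pi/2-\pi/n,\pi/2)$. Write $f_1\equiv f_2$ if $f_1-f_2$ vanishes at these points with multiplicity. The classes of analytic functions form a real vector space of dimension at most $2k$. For $\arg p=\pi/2+\pi/n$ and complex $v$, put
\[
 \gamma_{p,v}(\sigma)=\frac12\Big(\frac{v}{\sigma-p}+\frac{v^*}{\sigma-p^*}\Big).
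\]
In this proof a star denotes complex conjugation.

\emph{Step 1: Interpolation.} We claim that $2/\sigma$ is equivalent to a convex combination of at most $2k+1$ functions $\gamma_{p,v}$ with $0<|v|\le\eps/3$.

Let $\kappa=n/(n+2)$. The map $\sigma\mapsto\sigma^\kappa$ takes the sector $|\arg\sigma|<\pi/2+\pi/n$ onto the right half plane. The points $x_j=\zeta_j^\kappa$ satisfy $0<\re x_j/|x_j|\le2\pi\kappa/n$. Define
\[
 \Psi(x)=\prod_j\frac{(x-x_j)(x-x_j^*)}{(x+x_j)(x+x_j^*)},\quad
 R(\sigma)=\frac{(1-\Psi(\sigma^\kappa))^2}{\sigma}.
\]
Then $R\equiv1/\sigma$. For $x>0$ each factor of $\Psi$ lies in $[0,1]$, so
\[
 0\le1-\Psi(x)\le\sum_j\frac{4x\re x_j}{x^2+|x_j|^2}.
\]
On the imaginary axis $|\Psi|=1$, so $|1-\Psi|^2=2\re(1-\Psi)$. The Poisson formula gives
\[
 1-\Psi(x)=\frac1{2\pi}\int_\R\frac{x\,|1-\Psi(\ii t)|^2}{x^2+t^2}\,dt,\qquad x>0.
\]
Integrating against $dx/x$, we obtain
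\[
 \int_\R\frac{|1-\Psi(\ii t)|^2}{|t|}\,dt=4\int_0^\infty\frac{1-\Psi(x)}{x}\,dx\le\frac{16\pi^2\kappa k}{n}.
\]
With $\Gamma$ the boundary of the sector, it follows that
\[
 \frac1{2\pi}\int_\Gamma|R(p)|\,|dp|\le\frac{8\pi k}{n}\le\frac\eps6 .
\]
The function $R$ is $O(|\sigma|^{2\kappa-1})$ at $0$ and $O(|\sigma|^{-2\kappa-1})$ at infinity, so Cauchy's formula holds along $\Gamma$. Pairing conjugate points of $\Gamma$ expresses $2R$ as the mean, under a probability measure, of functions $\gamma_{p,v}$ with $0<|v|\le\eps/3$. The claim follows from (F2).

\emph{Step 2: Rings.} Let $\omega=e^{2\pi\ii/n}$. For each pair $(p,v)$ from Step 1, form a ring of $n$ agents with
\[
 \lambda_l=1+\re(v\omega^l),\qquad (L_0f)_l=\nu\theta_l(f_l-f_{l+1}),
\]
where $\nu=p/(\omega-1)>0$. Substitution shows that $g_l=1/\sigma+\gamma_{p,v\omega^l}$. Also $|\theta_l-1|\le\eps/2$.

Let $E$ be the real span of the classes of the $\gamma_{p,v\omega^l}$, over all rings and all $l$. Since $n$ is even, their convex hull is symmetric. It is thus the unit ball of a norm on $E$. Step 1 says that $\|1/\sigma\|\le1/2$. Consequently $\|g_l\|\le3/2$, and every class of norm at most $1/2$ is a convex combination of the $g_l$.

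For each chosen $p$, the space $E$ contains $\gamma_{p,v'}$ for every complex $v'$. Moreover, $\sigma\gamma_{p,v}=\re v+\gamma_{p,pv}$. Multiplying the relation of Step 1 by $\sigma$ shows that $E$ contains a nonzero constant. Hence $1\in E$ and $\sigma E\subset E$.

Consider now an agent $i$ outside the rings, with any rate, and a class $\tau\in E$ with $\|\tau\|<1/2$. For large $\nu$ there are convex weights $\pi_l$ such that
\[
 \sum_l\pi_lg_l\equiv\tau+(\theta_i\sigma\tau-1)/\nu .
\]
Give this agent the row $(L_0f)_i=\nu(f_i-\sum_l\pi_lf_l)$. The rings are unaffected, and
\[
 g_i=\frac{1+\nu\sum_l\pi_lg_l}{\sigma\theta_i+\nu}\equiv\tau .
\]

\emph{Step 3: Cancellation.} The rings use $n'\le3kn$ agents, and $d\ge13n'$. Place the $n'$ agents of smallest weight $\alpha_i$ on the rings, and let $w_0$ be their total weight. Split the rest into a first group of $4n'$ agents and a second of at least $8n'$. The weights of the groups satisfy $w_1\ge4w_0$ and $w_2\ge8w_0$.

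If $w_0=0$, give both groups rate $1$ and class $0$. Then $\bar\lambda\bar\theta=1$.

If $w_0>0$, give the second group rate $1$. Give the first group rate $1/\theta$, where $\theta\in[1+\eps/2,1+\eps]$. Since $0<w_1<1$, the product $\bar\lambda\bar\theta$ is a nonconstant rational function of $\theta$. Choose $\theta$ so that the product avoids $\mathcal E$. Give the two groups the classes
\[
 \tau_1=-\frac{\sum_l\alpha_l(\theta_l-1)g_l}{w_1(\theta-1)},\qquad
 \tau_2=-\frac{\sum_l\alpha_lg_l+w_1\tau_1}{w_2},
\]
with sums over the ring agents. This is possible because $\|\tau_1\|\le3w_0/(2w_1)\le3/8$ and $\|\tau_2\|\le3w_0/w_2\le3/8$.

In both cases $\alpha^Tg\equiv0$ and $\alpha^T(\Theta-I)g\equiv0$. Lemma \ref{lem:zeros} gives an eigenvalue with positive real part. It survives a small perturbation of $P$ that makes all entries positive.
\end{IEEEproof}

\begin{remark}
Since $k\le m+1$, any admissible protocol that tolerates mismatch $\eps$ has more than $\sqrt{\eps d/6000}-1$ registers per agent. For a nondegenerate protocol, $\eps<6000/d$ however large $m$ is.
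\end{remark}

\section{What can be tolerated}
\label{sec:matching}

The positive results rest on a resolvent bound which says that no network resonates much more strongly than a ring. Its proof adapts the polygon argument by which Dmitriev and Dynkin \cite{DD} located the eigenvalues of stochastic matrices. Put
\[
 \eps_0:=\frac{\pi^2}{2d+5\pi^2}>\frac{\pi^2}{2d+50}.
\]

\begin{lem}
\label{lem:resolvent}
Let $G$ be a $d\times d$ Laplacian and let $v\in\R^d$. For $s\ne0$ with $\re s\ge0$,
\[
 \|s(sI+G)^{-1}v\|_\infty\le\|v\|_\infty/\eps_0 .
\]
\end{lem}

\begin{IEEEproof}
The nonzero eigenvalues of $G$ have positive real parts, and $0$ is semisimple. So $s(sI+G)^{-1}v$ is a bounded rational function on the closed right half plane. By the maximum principle, conjugation, and scaling of $G$, it suffices to treat $s=\ii$. Let $f=(\ii I+G)^{-1}v$, scaled so that $\|f\|_\infty=1$, and put $\delta=\|v\|_\infty$. We must show that $\delta\ge\eps_0$. We may assume that $\delta<1/5$.

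Let $h(\phi)=\max_l\re(e^{-\ii\phi}f_l)$, the support function of the polygon spanned by the $f_l$. The circle splits into at most $d$ arcs, on each of which a single $l$ attains the maximum. The number $\ii f_l-v_l=-(Gf)_l$ is a nonnegative combination of the differences $f_j-f_l$. On the arc of $l$ we therefore have $\re(e^{-\ii\phi}(\ii f_l-v_l))\le0$. This gives
\[
 y(\phi):=h'(\phi)+\delta|\cos\phi|\ge0.
\]
The total decrease of $h$ around the circle is thus at most $4\delta$. As $\max h=1$, we get $h\ge1-4\delta$. Inside each arc $h''=-h$, so $y'\le-(1-5\delta)$ almost everywhere. Since $y\ge0$, an arc of length $\ell$ contributes at least $(1-5\delta)\ell^2/2$ to $\int y=4\delta$. The Cauchy-Schwarz inequality now yields $4\delta\ge(1-5\delta)2\pi^2/d$, which is $\delta\ge\eps_0$.
\end{IEEEproof}

Consider $m$ copies of relative value iteration that run at speeds $c_j=(10d+1)^{2(j-1)}$ and share one output $\beta$:
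\begin{equation}
 \dot z^{(j)}=c_j\Lambda\big(u-Lz^{(j)}-\beta\one\big),\quad
 \beta=\frac1m\sum_{j=1}^m\frac{\bar z^{(j)}}{c_j}. \label{multi}
\end{equation}
For $m=1$ this is (\ref{rvi}).

\begin{thm}
\label{thm:positive}
For every $\alpha$, the protocol (\ref{multi}) is admissible. Suppose that either
\begin{itemize}
\item[(i)] $m=1$ and $\eps<\eps_0$, or
\item[(ii)] $m>8\eps d/\eps_0$ and $\eps\le1/2$.
\end{itemize}
Then for every irreducible $P$ and all rates in $[1-\eps,1+\eps]$, every solution converges exponentially fast to an equilibrium with $\beta=\eta^Tu$.
\end{thm}

\begin{IEEEproof}
Let $\Lambda=I$ and $u=0$. Then $Lz^{(j)}(t)=Le^{-c_jtL}z^{(j)}(0)$ decays exponentially for every stochastic $P$. So does $\beta$, because $\dot\beta=-\beta-m^{-1}\sum_j\alpha^TLz^{(j)}$. Hence $\dot z$ is integrable, which proves (A1). Equilibria are obtained by adding suitable constants to a solution of the Poisson equation. Multiplication by $\eta^T\Theta$ shows that every equilibrium has $\beta=\eta^Tu$. This proves (A2).

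Now let $P$ be irreducible and the rates as stated. The kernel of the system matrix consists of the vectors $z^{(j)}=t_jc_j\one$ with $\sum_jt_j=0$. For a vector $y$ in its range, $\eta^T\Theta y^{(j)}/c_j$ is independent of $j$. So kernel and range meet only at $0$. It remains to exclude eigenvalues $s\ne0$ with $\re s\ge0$.

An eigenvector for such an $s$ satisfies $z^{(j)}=-c_j\beta(sI+c_j\Lambda L)^{-1}\Lambda\one$, with $\beta\ne0$. Substitution in the definition of $\beta$ gives
\begin{equation}
 s+1+\frac1m\sum_j\chi(s/c_j)=0, \label{char}
\end{equation}
where $\chi(s):=s\alpha^T(sI+\Lambda L)^{-1}(\Lambda-I)\one$. Lemma \ref{lem:resolvent} gives $|\chi|\le\eps/\eps_0$. In case (i) this contradicts (\ref{char}).

For (ii), note that $|\chi(x)|\le\eps$ for $x>0$, because $x(xI+\Lambda L)^{-1}$ is stochastic. We may assume that $\chi$ is not identically zero. It is then rational, with at most $2d$ zeros and poles in total. Let $\varrho=10d+1$. Call $j$ bad if one of these points has modulus strictly between $|s|/(\varrho c_j)$ and $\varrho|s|/c_j$. The intervals are disjoint, so at most $2d$ indices are bad. For any other $j$, comparing linear factors gives
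\[
 |\chi(s/c_j)|\le\Big(\frac{\varrho+1}{\varrho-1}\Big)^{2d}|\chi(|s|/c_j)|\le\frac{3\eps}{2}.
\]
The average in (\ref{char}) thus has modulus at most $3\eps/2+2d\eps/(m\eps_0)<1$, again a contradiction.
\end{IEEEproof}

\begin{remark}
Let $\eps^*(d)$ be the supremum of the mismatches tolerated by nondegenerate admissible protocols when a reference agent is broadcast. Theorems \ref{thm:sharp} and \ref{thm:positive}(i) give
\[
 \frac{\pi^2}{2d+50}\le\eps^*(d)\le\frac{\pi^2}{2d-50},\qquad d\ge30.
\]
If degenerate protocols are allowed, the least number of registers needed for a fixed $\eps\le1/2$ lies between $\Omega(\sqrt d)$ and $O(d^2)$. We have not determined the exponent. Both statements also hold for requirement (\ref{task2}), with $z^{(1)}$ as the output.
\end{remark}

\section{Gossip with a counter}
\label{sec:counter}

The protocols above come to rest, and an agent at rest keeps no record of how often it has acted. The usual remedy is a stepsize indexed by a private update count \cite{Borkar98}, \cite{ABB}. It retains the broadcast and needs all agents to update comparably often. We now show that if the counts are exchanged, both requirements disappear. In this section an update reads all neighbors, without noise.

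Let $S:\R^d\to\R^d$ be monotone, with $S(v+c\one)=S(v)+c\one$ for all $c\in\R$. We seek a solution of
\begin{equation}
 S(h)=h+\beta\one. \label{eigen}
\end{equation}
The map $S(v)=u+Pv$ gives averaging. The map
\begin{equation}
 S_i(v)=\log\sum_jq(i,j)e^{v_j} \label{logQ}
\end{equation}
gives the logarithm of the Perron-Frobenius eigenpair of $Q$. The dynamic programming operators of average cost control, risk-sensitive control and zero-sum stochastic games are further examples. Let $\N(i)$ be the set of $j\ne i$ on which $S_i$ depends.

Agent $i$ stores only its counter $n$, initially $0$, and its value $v_i(n)$. To update, it reads a pair $(l_j,v_j(l_j))$ from each $j\in\N(i)$, and it proceeds only if every $l_j\ge n$. The pairs may be arbitrarily outdated. We assume only that successive reads of a neighbor never go back in time. With $l_i:=n$, define
\[
 \Phi_{i,n}(s):=S_i\big([v_j(l_j)-(l_j-n)s]_j\big).
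\]
This function is continuous and nonincreasing. The agent finds the unique $s$ with
\begin{equation}
 \Phi_{i,n}(s)=v_i(n)+2s, \label{update}
\end{equation}
sets $v_i(n+1)=v_i(n)+s$, and reports $\beta_i(n)=2s$. Thus it extrapolates each neighbor back to its own count, using its own unknown increment as the slope. An agent with the smallest counter can proceed as soon as it has fresh values. So the smallest counter grows in every period in which all agents obtain fresh values and attempt an update.

The waiting rule is that of a synchronizer \cite{Awerbuch}, but no old values are kept and any number of them may be missed. For averaging, the scheme is related to ratio consensus with running sums \cite{HVD}. Unlike the asynchronous eigenvector iteration of Lubachevsky and Mitra \cite{LM}, it does not need the eigenvalue in advance.

When all agents act together, the scheme is $v\leftarrow(v+S(v))/2$. The error of $\beta_i(n)$ is then at most $2H/\sqrt{\pi n}$, with $H$ as below; see \cite{CSV} and, for Markov decision processes, \cite{LR}. Asynchrony costs only a constant factor in this bound. The proof combines the two-point estimates of \cite{CSV} with the first contact argument used for moduli of continuity in \cite{AC}.

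\begin{thm}
\label{thm:counter}
Let $(h,\beta)$ solve (\ref{eigen}), and let $H$ be the difference between the largest and smallest entries of $v(0)-h$. The following hold for every order of updates and all delays.
\begin{itemize}
\item[(i)] $|\beta_i(n)-\beta|\le4H/\sqrt{n+2}$ for all $i$ and $n$.
\item[(ii)] If the graph is strongly connected and all counters tend to infinity, then $v(n)-(n\beta/2)\one$ converges to a solution $h'$ of (\ref{eigen}).
\item[(iii)] Suppose in addition that $S$ is piecewise affine, or is (\ref{logQ}) with $Q$ irreducible. Then $\beta_i(n)\to\beta$ and $v_i(n)-n\beta_i(n)/2\to h'_i$ geometrically.
\end{itemize}
\end{thm}

\begin{IEEEproof}
Equation (\ref{update}) is unchanged when $S$, $v_j(l)$ and $s$ are replaced by $S-\beta\one$, $v_j(l)-l\beta/2$ and $s-\beta/2$. So assume that $\beta=0$. We repeatedly use $S_i(v)-S_i(v')\le\max_j(v_j-v'_j)$, the maximum being over $\N(i)\cup\{i\}$.

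Suppose that all values produced so far satisfy $v_j(l)\le h_j+c$. An update with $s\le0$ preserves this. One with $s>0$ gives $v_i(n+1)\le\Phi_{i,n}(0)\le h_i+c$. Lower bounds are preserved likewise. Hence any two values of one agent differ by at most $H$. We may assume that $H>0$.

(i) Put $A=4H/3$, $R_n=\sqrt{2n+4}$ and
\[
 \phi_n(x)=A\big[1-\max(1-x/R_n,0)^2\big],\qquad x\ge0.
\]
This is concave in $x$ and nonincreasing in $n$. We claim that
\begin{equation}
 v_i(n+x)-v_i(n)\le\phi_n(x) \label{modulus}
\end{equation}
for all $i$ and all integers $n,x\ge0$. If not, let $v_i(n')$ be an earliest produced value that violates (\ref{modulus}) for some $n<n'$. Take the least such $n$. Write $x=n'-n$ and $Y=v_i(n')-v_i(n)$. From $\phi_n(x)<Y\le H$ we get $4x^2<2n+4$, and so $4x^2\le2n+2$. Therefore $n\ge1$ and $x+1\le2x\le R_{n-1}$.

Let $\psi=\phi_{n-1}$, $t=\psi'(x)$ and $\gamma=A/R_{n-1}^2$. Since $\psi$ is quadratic on $[0,R_{n-1}]$,
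\[
 \psi(x\pm1)=\psi(x)\pm t-\gamma .
\]
The derivative of $\phi_n(x)$ with respect to the parameter $R_n$ has modulus at most $A/(2R_n)$. Hence $\psi-\phi_n\le(A/2)\log(R_n/R_{n-1})\le\gamma/2$, which gives $Y>\psi(x)-\gamma/2$. By the choice of $n'$ and $n$,
\begin{align*}
 s^+&:=v_i(n')-v_i(n'-1)\ge Y-\psi(x-1)>t+\gamma/2,\\
 s^-&:=v_i(n)-v_i(n-1)\le\psi(x+1)-Y<t-\gamma/2.
\end{align*}
Let $l_j$ and $l'_j$ be the counts read in the updates that produced $v_i(n)$ and $v_i(n')$. Then $n-1\le l_j\le l'_j$. The values read were produced before $v_i(n')$, so they obey (\ref{modulus}). Equation (\ref{update}) and monotonicity give
\begin{align*}
 Y+s^+-s^-&=\Phi_{i,n'-1}(s^+)-\Phi_{i,n-1}(s^-)\\
 &\le\Phi_{i,n'-1}(t)-\Phi_{i,n-1}(t)\\
 &\le\max_j\big[\psi(l'_j-l_j)-(l'_j-l_j-x)t\big].
\end{align*}
By concavity the last expression is at most $\psi(x)$. But the left side exceeds $\psi(x)+\gamma/2$. This proves (\ref{modulus}).

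The same argument applies to $-v$ and the map $v\mapsto-S(-v)$. Therefore
\[
 |v_i(n+1)-v_i(n)|\le2A/R_n\le2H/\sqrt{n+2},
\]
which is (i).

(ii) A counter never exceeds that of a neighbor it reads by more than one. So $l_j-n\le\Delta$, the diameter of the graph. By (i), the argument of $S_i$ in (\ref{update}) is within $4\Delta H/\sqrt{n+2}$ of $v(n)$ in each coordinate used. Hence
\begin{equation}
 \|S(v(n))-v(n)\|_\infty\le4(\Delta+1)H/\sqrt{n+2}. \label{residual}
\end{equation}
The bounded sequence $v(n)$ thus has a fixed point $h'$ as a limit point. For each $n$, the values with counts at least $n$ form a run of the same algorithm started from $v(n)$. The bounds preceding (i) then show that $\|v(n)-h'\|_\infty$ is nonincreasing. So it tends to $0$.

(iii) Let $e(n)$ be the max-norm distance from $v(n)$ to the set of fixed points. There is a constant $\kappa$ with $e(n)\le\kappa\|S(v(n))-v(n)\|_\infty$. For piecewise affine $S$ this is (F4). For (\ref{logQ}), the fixed point is unique modulo constants, and the derivative of $S$ there is an irreducible stochastic matrix. The derivative of $S-I$ is thus injective modulo constants. This gives the bound near the fixed points, and compactness gives it on bounded sets.

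Restart at count $n$ with the nearest fixed point as $h$, so that $H\le2e(n)$. By (\ref{residual}), $e$ halves within $\lceil256\kappa^2(\Delta+1)^2\rceil$ counts. Finally, $\|v(n)-h'\|_\infty\le2e(n)$ and $|\beta_i(n)|\le4e(n)$. This proves (iii).
\end{IEEEproof}

\section{Applications}
\label{sec:applications}

\subsection{Spectral ranking}

The proof of asynchronous convergence in \cite[Sec.~VI]{BMS} asserts that (\ref{pf}) converges whenever the rates are bounded and bounded away from zero. By Theorem \ref{thm:general} and (F3), this fails for every $\alpha$ once $d>6000$. It fails for a positive stochastic $Q$, constant rates within $6000/d$ of $1$, and almost every initial condition.

The scheme is locally stable below the threshold. Let $Q$ be irreducible, with eigenpair $(\rho,q^*)$ normalized by $\alpha^Tq^*=\rho$. In the coordinates $x_i/q_i^*-1$, the linearization of (\ref{pf}) is (\ref{rvi}) with $u=0$, polling probabilities $q(i,j)q^*_j/(\rho q^*_i)$ and weights $\alpha_iq^*_i/\rho$. By Theorem \ref{thm:positive}(i), $q^*$ is exponentially stable whenever $\eps<\eps_0$. For arbitrary schedules, Theorem \ref{thm:counter}(iii) gives each agent its own logarithmic score without any normalization.

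\subsection{Average reward learning}

Tabular differential temporal difference learning \cite{WNS} with a common stepsize follows (\ref{rvi}), with uniform $\alpha$ and a positive gain multiplying $\bar z$. The rates are the frequencies of visits to the states \cite{AZ}. The gain merely multiplies $1+\chi$ in (\ref{char}). So the o.d.e.\ is stable, for every gain and every irreducible chain, if the frequencies are proportional to numbers in $[1-\eps,1+\eps]$ with $\eps<\eps_0$. Theorem \ref{thm:general} shows that this order cannot be improved by attaching momentum terms or filters to the states, as long as the algorithm remains admissible and nondegenerate.

\subsection{Scope}

Theorems \ref{thm:broadcast}, \ref{thm:sharp} and \ref{thm:general} concern the limiting o.d.e. The destabilizing network depends on the protocol and may mix slowly. This is unavoidable, since for a given network and given rates a small enough gain stabilizes (\ref{rvi}) \cite[Lem.~2.11]{BR}. The theorems do not cover gains tuned to $P$, gains that vanish with time, or a leader running a different program. Nor do they prevent a nonlinear protocol with several rest states from leaving the unstable one for another. We do not know whether reducible matrices can be omitted from (A1) in Theorems \ref{thm:sharp} and \ref{thm:general}.

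\appendices

\section{Standard facts}

\begin{description}
\item[\textbf{(F1)}] Let $0$ be a semisimple eigenvalue of $N$, with eigenprojection $\Pi$. The eigenvalues of $N-\mu B$ that tend to $0$ with $\mu$ are convergent Puiseux series, which are permuted by continuation around $\mu=0$. Counted with multiplicity, they equal $-c\mu+o(\mu)$, where $c$ runs over the eigenvalues of $\Pi B|_{\ker N}$ \cite[Ch.~II, Secs.~1--2]{Kato}.

\item[\textbf{(F2)}] The mean of an integrable random vector with values in a set $X\subset\R^n$ lies in the convex hull of $X$. By Carath\'eodory's theorem, it is a convex combination of at most $n+1$ points of $X$.

\item[\textbf{(F3)}] Suppose that the Jacobian of a continuously differentiable vector field at an equilibrium has an eigenvalue with positive real part. Then the equilibrium is unstable, and the initial conditions whose trajectories converge to it form a Lebesgue null set. This follows from the center-stable manifold theorem \cite[Th.~III.7]{Shub}.

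\item[\textbf{(F4)}] Let $f:\R^d\to\R^d$ be continuous and piecewise affine, with finitely many polyhedral pieces and at least one zero. On each bounded set, the distance from $v$ to $f^{-1}(0)$ is at most a constant multiple of $\|f(v)\|$ \cite{Robinson}.
\end{description}

\end{document}
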